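# Passing the LP barrier in the multiple knapsack problem with assignment restrictions, for small items and profits equal to weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiple knapsack problem with assignment restrictions when profits equal weights and each item weighs at most $1/\alpha$ of the capacity of every knapsack that may receive it, for an integer $\alpha\ge2$. No guarantee measured against the standard linear relaxation can exceed $\alpha/(\alpha+1)$. We give deterministic polynomial-time algorithms whose ratio to the integer optimum exceeds this number for every $\alpha\ge2$. The ratios for $\alpha=2,3,4$ are $0.699$, $0.764$ and $0.807$. In general we obtain $\alpha/(\alpha+1)+\gamma\alpha^{-9/5}$, where $\gamma>0$ is an absolute constant.

**Keywords:** Multiple knapsack problem, LP rounding, split disjunctions.

## Introduction

An instance of the *Multiple Knapsack Problem with Assignment Restrictions* (MKARP) has a set $N$ of $n$ items and a set $M$ of knapsacks. Item $i$ has weight $w_i>0$ and may be placed in the knapsacks of a set $A_i\subseteq M$. Knapsack $j$ has capacity $c_j>0$, and $B_j$ is the set of items it may receive. Throughout, profits equal weights, so the task is to assign as much weight as possible. We write $OPT$ for the optimal value. We also assume that

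$$w_i\le c_j/\alpha\qquad(j\in M,\ i\in B_j) \tag{1}$$

for an integer $\alpha\ge 2$. If $\alpha>n$ the capacities are irrelevant, so we take $\alpha\le n$.

Dahl and Foldnes (2006) [6] analysed randomized rounding of the linear relaxation for this problem. Under a normal approximation of the knapsack loads, their Theorem 9 gives

$$\Big(1-\frac1{2\alpha}-\frac1{\sqrt{2\alpha\pi}}\Big)\,v(LP)$$

as an approximate lower bound on the expected assigned weight. Here $v(LP)$ is the value of the relaxation, and (1) is the form in which their proof uses $\alpha$.

Several worst-case guarantees are known. Without assumption (1), Dawande et al. (2000) [7] obtained the ratio $1/2$, and Nutov, Beniaminy and Yuster (2006) [12] obtained $1-1/e$. The algorithm of Feige and Vondrák (2006) [8] for generalized assignment exceeds $1-1/e$ by a small constant. The closest earlier work is that of Miyazaki, Morimoto and Okabe (2015) [11]. They assume (1), allow general profits, and obtain the ratio $(\alpha+1)/(\alpha+3)-\varepsilon$. The ratio $1-1/\alpha$ follows by scaling an optimal fractional solution and rounding it as in Shmoys and Tardos (1993) [13].

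It is also shown in [11] that no guarantee relative to $v(LP)$ can exceed $\alpha/(\alpha+1)$. To see this, take one knapsack of capacity 1 and $\alpha+1$ items of weight slightly above $1/(\alpha+1)$.

We pass this barrier for every $\alpha\ge2$, comparing with $OPT$. Our first algorithm reaches, up to an arbitrarily small error, the ratio

$$\max_{0<t\le1/2}\ e^{-t^2}\Big(1-\frac{(1-t)^2}{\alpha}\Big)\ \ge\ \frac{\alpha}{\alpha+1}+\frac{\alpha}{(\alpha+1)^4}.$$

The second is meant for large $\alpha$ and gains $\Omega(\alpha^{-9/5})$ over the barrier. Its ratio is thus $1-1/(\alpha+\Omega(\alpha^{1/5}))$, which eventually exceeds $1-1/(\alpha+k)$ for every fixed $k$. The constants in this second result are not practical. We claim nothing for $\alpha=1$ or for general profits.

Section 1 collects two standard tools. Section 2 presents the first algorithm. Section 3 studies a stronger relaxation, and Section 4 turns it into the second algorithm.

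## 1 Linear relaxation

Let $P$ be the polytope of *fractional assignments*: $x_{ij}\ge0$ for $j\in A_i$, $\sum_jx_{ij}\le1$ for each item, and

$$L_j(x):=\sum_{i\in B_j}w_ix_{ij}\le c_j\qquad(j\in M).$$

We call $L_j(x)$ the *load* of $j$, and $w(x)=\sum_jL_j(x)$ the *value* of $x$. For $0<\lambda<1$, an instance is *$\lambda$-saturated* if some $x\in P$ has $L_j(x)=\lambda c_j$ for all $j$.

**Lemma 1** *In polynomial time one can find $N'\subseteq N$ and $M'\subseteq M$ with the following properties.*

> *(i) The subinstance $I'$ on $N'$ and $M'$ is $\lambda$-saturated.*
>
> *(ii) All of $N\setminus N'$ can be assigned fractionally to $M\setminus M'$ with loads at most $\lambda c_j$.*
>
> *(iii) $OPT\le w(N\setminus N')+OPT(I')$.*

**Proof.** Compute a maximum flow with supply $w_i$ at item $i$, capacity $\lambda c_j$ at knapsack $j$, and uncapacitated assignment arcs. Let $N'$ and $M'$ be the nodes reachable from the source in the residual network. The knapsacks of $M'$ are saturated and receive flow only from $N'$. The other items are fully assigned, outside $M'$. Finally, $A_i\subseteq M'$ for $i\in N'$, which gives (iii). $\square$

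Fix a knapsack $j$ and a vector $z\in[0,1]^{B_j}$. Number the items of $B_j$ by non-increasing weight, and let them occupy consecutive half-open intervals of lengths $z_i$, starting at 0. Let $s(\theta)$ be the weight of the item at position $\theta$, with $s(\theta)=0$ after the last interval. Put

$$U(\theta)=\sum_{r=0}^{\infty}s(\theta+r).$$

We call $z$ *safe* if $U(0)\le c_j$. Taking the weight after the last item to be 0, we have

$$U(0)=\sum_h(w_h-w_{h+1})\lceil z_1+\dots+z_h\rceil. \tag{2}$$

Hence every nonnegative vector below a safe vector is safe. By (1), so is every vector of load at most $(1-1/\alpha)c_j$. The next lemma is the rounding of Shmoys and Tardos [13].

**Lemma 2** *If $x\in P$ is safe at every knapsack, a feasible assignment of weight at least $w(x)$ can be found in polynomial time.*

**Proof.** Cut the positions of each knapsack into slots $[r,r+1)$. Then $x$ defines a fractional matching of items to slots, so there is an integral matching on its support of at least the same weight. The item in slot $r$ weighs at most $s(r)$. $\square$

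## 2 Closing knapsacks one at a time

Fix rationals $0<t\le1/2$ and $\eta>0$, and put

$$\lambda=1-t^2,\qquad \ell=\frac{(1-t)^2}{\alpha},\qquad \rho=e^{-t^2}(1-\ell).$$

Then $\rho\ge(1-t^2)(1+2t-t^2)/2\ge1/2$. Since $\ell/\lambda\le1/2$, we also have

$$1-\ell/\lambda\ \ge\ (1-\ell)/(1+t^2)\ \ge\ \rho. \tag{3}$$

The algorithm distinguishes *open* and *closed* knapsacks. An open knapsack has load at most $\lambda c_j$. A closed one may be full, but only items of weight at most $\eta c_j$ may be fractional in it.

We first bound the cost of rounding such a solution. The moves are those behind the extreme point structure in [6, 7]. They are guided by a potential, as in Ageev and Sviridenko (2004) [1] and Chakrabarty and Goel (2010) [4].

**Lemma 3** *From such a solution $x$ one can find, in polynomial time, a feasible assignment of weight at least*

$$w(x)-\frac{\ell}{\lambda}\sum_{j\text{ open}}L_j(x)-\eta\sum_{j\text{ closed}}c_j.$$

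**Proof.** Consider first an open knapsack of capacity 1. Suppose it holds a set $S$ integrally and one item $i$ to the extent $\xi$, so its load is $L=w(S)+\xi w_i\le\lambda$. We claim that $S\cup\{i\}$ can be made to fit by removing weight $D$, where

$$\xi D\le \ell L/\lambda. \tag{4}$$

Put $g=1-w(S)>0$. If $w_i\le g$, take $D=0$. Otherwise the overflow is $o=w_i-g>0$, and $g<1/\alpha\le1/2$.

Suppose the items of $S$ lighter than $o$ weigh at least $o$ in total. Remove some of them, of total weight $D\in[o,2o)$. Then

$$\frac{D}{w_i}\le2(1-\alpha g)\le\frac1{2\alpha g}\le\frac{1-g}{\alpha g}.$$

Suppose instead that they weigh less than $o$. The remaining items of $S\cup\{i\}$ then weigh more than 1, so at least $\alpha$ items of $S$ have weight at least $o$. Remove the lightest of these. This gives $D\le(1-g)/\alpha$, and again $D/w_i\le(1-g)/(\alpha g)$.

Finally, $\xi w_i=L-(1-g)\le(L/\lambda)(g-t^2)$, and

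$$\frac{(g-t^2)(1-g)}{g}=1+t^2-g-\frac{t^2}{g}\le(1-t)^2.$$

This proves (4).

Now call a knapsack *active* while it has at least two fractional variables. Its potential is $(1-\ell/\lambda)L_j$ if it is open, and $L_j-\eta c_j$ if it is closed. When at most one fractional variable $x_{ij}$ remains, the knapsack retires. With $S$ its integral set, its potential becomes $w(S)+x_{ij}(w_i-D)$ if it is open, and $w(S)$ if it is closed or has no fractional variable. Here $S$ and $D$ are fixed at retirement. By (4), retirement does not lower the potential.

In the graph of fractional variables take a cycle or, if there is none, a maximal path. An end of such a path is a retired knapsack or an item whose constraint is slack. Change the quantities $w_ix_{ij}$ along it alternately by $+\epsilon$ and $-\epsilon$. Active loads and interior item totals are unchanged, and the total potential is affine in $\epsilon$. Move in a direction in which it does not decrease, until a variable becomes integral.

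Repeat until all variables are integral. Each potential is then the weight of a set that fits in its knapsack. $\square$

Assume now that the instance is $\lambda$-saturated, and put $C=\sum_jc_j$. A *state* specifies the closed knapsacks, and for each of them a set $S_j\subseteq B_j$ of items heavier than $\eta c_j$. These sets are disjoint and $w(S_j)\le c_j$.

The LP of a state maximizes $w(x)$ over $P$ under two restrictions. A closed knapsack receives all of $S_j$ and no other item heavier than $\eta c_j$. An open knapsack has load at most $\lambda c_j$. Let $T$ be the optimal value, and let $V$ be the total capacity of the open knapsacks.

**Algorithm CLOSE**

1. Start with all knapsacks open.
2. Solve the LP of the current state and round its solution by Lemma 3.
3. If all knapsacks are closed, output the best assignment found.
4. For every open $j$ and every admissible $S_j$, compute the value $T'$ obtained by closing $j$ with $S_j$. Make the choice that maximizes $(T'-T)/c_j$, and go to Step 2.

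Since $|S_j|\le1/\eta$, the running time is polynomial for fixed $\eta$. We measure progress by

$$\Gamma=OPT-(C-V)-T.$$

The following exchange argument uses the fact that an item has the same weight in all knapsacks.

**Lemma 4** *If $\Gamma>0$, then $V>0$ and the choice in Step 4 satisfies $T'-T\ge c_j\Gamma/V$.*

**Proof.** As $OPT\le C$, we have $V>0$. Let $(Q_j)$ be an optimal assignment. Among the optimal solutions of the current LP, choose $x$ to maximize $\sum_{j\text{ open}}\sum_{i\in Q_j}w_ix_{ij}$.

Let $e_j$ be the weight of $Q_j$ that $x$ leaves unassigned. The sets $Q_j$ of the open knapsacks weigh at least $OPT-(C-V)$ together, and $x$ assigns weight $T$. Thus $\sum_{j\text{ open}}e_j\ge\Gamma$, and some open $j$ has $e_j\ge c_j\Gamma/V>0$.

This knapsack receives nothing from outside $Q_j$. Otherwise we could replace a little of that weight by unassigned weight from $Q_j$, contrary to the choice of $x$.

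Move to $j$, in full, every item of $Q_j$ that is not already in a fixed set $S_k$. No other load increases, and the value grows by exactly $e_j$. The result is feasible for the state in which $j$ is closed with those moved items that are heavier than $\eta c_j$. $\square$

**Theorem 5** *Suppose profits equal weights and (1) holds with $\alpha\ge2$. For all fixed rationals $0<t\le1/2$ and $\eta>0$, a deterministic polynomial-time algorithm finds an assignment of weight at least*

$$\Big[e^{-t^2}\Big(1-\frac{(1-t)^2}{\alpha}\Big)-2\eta\Big]\,OPT.$$

**Proof.** Apply Lemma 1. By Lemma 3 and (3), we can assign weight $\rho\,w(N\setminus N')$ outside $M'$. So it suffices to analyse CLOSE on a $\lambda$-saturated instance.

Put $z=OPT/C\le1$. If $z\le\lambda$, the first rounding gives $(1-\ell/\lambda)\lambda C\ge\rho\,OPT$. Assume therefore that $z>\lambda$, so that initially $\Gamma=(z-\lambda)C>0$.

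Consider a step that starts with $\Gamma>0$, and put $y=\Gamma/V$ and $\theta=c_j/V$. By Lemma 4, the new quantities satisfy

$$V'=(1-\theta)V,\qquad \Gamma'\le V\big((1-\theta)y-\theta\big). \tag{5}$$

If $\Gamma'>0$, then $y'\le y-\theta/(1-\theta)$, which implies $V'e^{-y'}\ge Ve^{-y}$. Hence $Ve^{-y}\ge Ce^{\lambda-z}$ as long as $\Gamma>0$.

Take the first step with $\Gamma'\le0$. Using this inequality together with (5), we get

$$(1-\ell)V'-\Gamma'\ \ge\ (1-\ell)V\max\{1-\theta,\ 1-(1-\theta)y\}\ \ge\ \frac{(1-\ell)V}{1+y}.$$

The last expression is at least $(1-\ell)Ve^{-y}\ge\rho\,Ce^{1-z}$. Therefore

$$T'-\ell V'=OPT-C+(1-\ell)V'-\Gamma'\ \ge\ C\big(z-1+\rho(2-z)\big)\ \ge\ \rho\,OPT,$$

where we used $\rho\ge1/2$. By Lemma 3, rounding this state gives weight at least $T'-\ell V'-\eta C$. Since $C\le2\,OPT$, the theorem follows. $\square$

For $t=1/(\alpha+1)$, the inequality $e^{-t^2}\ge1-t^2$ gives

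$$\rho\ge\frac{\alpha}{\alpha+1}+\frac{\alpha}{(\alpha+1)^4}. \tag{6}$$

Table 1 shows better choices of $t$ for small $\alpha$. Its last row is rounded down, which absorbs a sufficiently small $\eta$.

Table 1: Guarantees for small $\alpha$

| $\alpha$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Estimate in [6] | 0.468 | 0.603 | 0.676 | 0.722 |
| Ratio in [11] | 0.600 | 0.667 | 0.714 | 0.750 |
| Barrier $\alpha/(\alpha+1)$ | 0.667 | 0.750 | 0.800 | 0.833 |
| $t$ | 0.380 | 0.285 | 0.227 | 0.187 |
| Theorem 5 | **0.699** | **0.764** | **0.807** | **0.837** |

## 3 A stronger relaxation

Closing a knapsack may displace its entire optimal content, and this limits the gain of CLOSE. For large $\alpha$ we improve a knapsack by a much smaller change of a fractional solution.

Let $\omega$ be a large absolute constant, chosen at the end, and let $\alpha$ be sufficiently large in terms of $\omega$. Put

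$$\sigma=1/\alpha,\qquad \nu=\lfloor\alpha^{1/5}\rfloor,\qquad \tau=\nu\sigma,$$

so that $\tau\nu^4\le1$. Let $p$ be a power of $1/2$ with $\tau/(2\omega^2)<p\le\tau/\omega^2$, and put $\delta=p\sigma/\omega$. Constants hidden in $O(\cdot)$ depend on neither $\alpha$ nor $\omega$.

For $x\in P$, write $d_j(x)=c_j-L_j(x)$ and $x_j(H)=\sum_{i\in H}x_{ij}$. We add a dummy knapsack 0 with $x_{i0}=1-\sum_{j\in M}x_{ij}$.

Scaling down makes any knapsack safe at a loss of at most $\sigma c_j$. The next lemma describes the knapsacks for which we cannot immediately do better.

**Lemma 6** *Given $x\in P$ and $j\in M$, one can find in polynomial time one of the following.*

> *(i) A safe vector below $(x_{ij})_i$, of load at least $L_j(x)-(1-\tau)\sigma c_j$.*
>
> *(ii) An integer $r\ge1$ and an initial segment $H_0$ of $B_j$ such that all items of $H_0$ weigh at least $\sigma c_j/4$, the items outside $H_0$ contribute at most $6\tau\sigma c_j$ to the load, and*
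> $$r-\tau\le x_j(H_0)\le r+20\tau.$$

**Proof.** Scale so that $c_j=1$. The function $U$ is non-increasing, $\int_0^1U=L_j(x)\le1$, and $U(1)\ge U(0)-\sigma$.

If $U(1-\tau)\le1$, deleting the positions in $[0,1-\tau)$ gives (i). Otherwise $U>1$ on $[0,1-\tau]$ and $U>1-\sigma$ on $[0,1]$. It follows that

$$\int_0^{1-\tau}(U-1)\le\tau\sigma,\qquad U(1/4)\le1+4\tau\sigma. \tag{7}$$

Let $r\ge1$ be least with $U(r+1/4)<4\tau\sigma$. Keeping only the positions in $[1/4,r-3/4)$ gives a safe vector, since $U(1/4)-U(r-3/4)\le1$. The deleted weight is at most $\sigma/4+s(r-3/4)+4\tau\sigma$. So (i) holds if $s(r-3/4)\le\sigma/2$.

In the remaining case,

$$s(r-\tau)\ge s(r-3/4)-\big(U(1/4)-U(1-\tau)\big)\ge\sigma/4.$$

For $0\le\theta\le1/4$ we have $U(r+\theta)-U(r+1/4)\le U(\theta)-U(1/4)\le U(\theta)-1$. By (7), the weight beyond position $r$ is therefore

$$\int_0^1U(r+\theta)\,d\theta\le5\tau\sigma.$$

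Let $H_0$ end with the item at position $r-\tau$. Then (ii) holds. $\square$

We call $j$ *easy* in case (i). In case (ii) we call it a *candidate* if also $d_j(x)\le\tau\sigma c_j$.

For a candidate $j$, call item $i$ *thin* if $x_{ij}<\tau$. Starting from the light end of $H_0$, collect thin items in a set $Y$ until $x_j(Y)\ge\tau$ or none remain. Put $H=H_0\setminus Y$. Then $x_j(Y)<2\tau$ and $x_j(H)>r-3\tau$. We say that $x$ *passes* if, for every candidate $j$,

$$x\in\operatorname{conv}\Big(\{y\in P:y_j(H)\le r-1\}\cup\{y\in P:y_j(H)\ge r\}\Big). \tag{8}$$

These are split disjunctions in the sense of Cook, Kannan and Schrijver (1990) [5]. The sets $H$ depend on $x$. We handle this with the ellipsoid method, in the manner of Carr et al. (2000) [3].

**Lemma 7** *In polynomial time one can either certify that $OPT<(1-\delta)C$, where $C=\sum_jc_j$, or find a passing $x\in P$ with $w(x)\ge(1-\delta)C$.*

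**Proof.** Each polytope in (8) contains all feasible integral assignments and has polynomial facet complexity. It has a polynomial-size extended formulation (Balas (1998) [2]), so we can separate over it and decompose its points in polynomial time.

Consider the intersection of $P$, the halfspace $w(x)\ge(1-\delta)C$, and the polytopes (8) for all $j$, $H$ and $0\le r\le n+1$. Given a separation oracle and a bound on facet complexity, the ellipsoid method decides nonemptiness in polynomial time [9]. At each query point we either return a violated inequality or have found the required $x$ and stop. If the method reports emptiness, then $OPT<(1-\delta)C$. $\square$

**Lemma 8** *Suppose $x$ passes and $j$ is a candidate. In polynomial time one can find $x^j\in P$ and nonnegative vectors $b^j,z^j$ on $B_j$ with the following properties.*

> *(i) $x^j_{ik}\le(1+4\tau)x_{ik}$ for all $i$ and $k$, including $k=0$, and $d_k(x^j)\le(1+4\tau)d_k(x)$ for $k\in M$.*
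>
> *(ii) $\sum_ib_i^j\le1/8$ and $b^j_i\le\min\{x_{ij}/\tau,\ (1-x^j_{ij})/2\}$.*
>
> *(iii) $z^j$ is safe, $z^j_i\le x^j_{ij}+b^j_i$, and the load of $z^j$ is at least $(1-\sigma+\sigma/40)c_j$.*

**Proof.** Scale so that $c_j=1$. If $x_j(H)\ge r$, put $x^j=x$. Otherwise (8) lets us write $x=(1-q)x^j+qx'$, with $x^j,x'\in P$, $x^j_j(H)=r$ and $x'_j(H)\le r-1$. To obtain this, move along the segment given by (8) until the count is exactly $r$. Then $q\le r-x_j(H)<3\tau$. Property (i) follows, since each function in it is affine and nonnegative on $P$.

Let $y$ be the vector $(x^j_{ij})_i$ restricted to $H$. We have $r\le y(H)\le r+20\tau$, and the load of $y$ lies between $1-O(\tau\sigma)$ and 1.

Scan $H_0$ from its light end. Raise each item of $Y$ from 0 towards $x_{ij}/\tau$, and each item that is not thin towards 1. Stop when the total increase is 1 or the scan ends, and let $a$ be the vector of increases. If there is a thin item outside $Y$, then $x_j(Y)\ge\tau$, so the scan stops before reaching that item.

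Obtain $\tilde y$ from $y+a$ by deleting the heaviest positions until the total mass is $r$. We claim that

$$\lceil\tilde y(J)\rceil\le y(J)\quad\text{for every initial segment }J.$$

If $a$ has mass 1 outside $J$, then $\tilde y(J)\le(y(J)-1)^+$, and the claim holds. Otherwise the scan has passed all of $H_0\setminus J$. This set then consists of items of $Y$ and of some number $k$ of items raised to 1. Hence $\tilde y(J)\le(r-k)^+\le y(J)$, and the middle term is an integer.

By (2) and the claim, $\tilde y$ is safe. Put $b^j=a/8$ and $z^j=\min\{\tilde y,\ y+b^j\}$, coordinatewise. Property (ii) follows from the limits used in the scan.

Let $\bar a\le1$ be the total mass of $a$. Adding $b^j$ to $y$ adds weight at least $\bar a\sigma/32$. The deletion removes weight at most $(\bar a+20\tau)\sigma$. So $z^j$ has load at least $1-\sigma+\sigma/32-O(\tau\sigma)$, which proves (iii). $\square$

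## 4 An algorithm for large $\alpha$

Lemma 8 improves one candidate at a time. We shall give the vectors $z^j$ to a random $p$-fraction of the candidates simultaneously. The other knapsacks pay for this from the part of their load above $(1-\sigma)c_k$.

The difficulty is that many candidates may draw on the same part of the assignment graph. The next lemma redirects such requests backwards along the paths of other candidates. It is needed only in the analysis.

**Lemma 9** *Consider a digraph with arc capacities $\kappa$, and let $K\ge1$. For each $j$ in a finite set, let $F_j\le\kappa$ be a nonnegative combination of paths starting at its own source $j^*$, which has no entering arcs. Then there are nonnegative arc vectors $G_j\le F_j$ and $R_j$ with the following properties.*

> *(i) $G_j=F_j$ on the arcs leaving $j^*$, and $\sum_jG_j\le K\kappa$.*
>
> *(ii) $\sum_jR_j\le\sum_jG_j$ and $R_j\le\frac1K\sum_kG_k$.*
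>
> *(iii) $G_j-R_j$ satisfies flow conservation except at the sources and at the end nodes of the paths of $F_j$.*

**Proof.** Discard arcs of capacity 0. Given $h_e\in[0,1]$ for every arc $e$, let each path stop an $h_e$-fraction of its surviving weight just before $e$. Let $Z_e(h)$ be the total weight arriving at $e$. By Brouwer's theorem, the continuous system

$$h_e=1-\frac{K\kappa_e}{\max\{Z_e(h),K\kappa_e\}}$$

has a solution. Let $G_j$ be $F_j$ truncated accordingly. The total weight using $e$ is $\min\{Z_e,K\kappa_e\}$. An arc leaving a source is used by that source only, so nothing stops before it. This gives (i).

If $h_e>0$, let $E_e$ be the sum of the weighted initial segments stopped before $e$, and let $\beta_{je}$ be the share of source $j$ in $Z_e$. Then $\sum_j\beta_{je}=1$ and $\beta_{je}\le\kappa_e/Z_e\le1/K$.

Put $R_j=\sum_e\beta_{je}E_e$. Since $\sum_eE_e\le\sum_kG_k$, we get (ii). The weight of $G_j$ stopped before $e$ equals the weight delivered there by $\beta_{je}E_e$, which gives (iii). $\square$

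For a set $W$ of candidates, let $LP(W)$ maximize $w(y)$ over $y\in P$ subject to

$$y_{ij}\le z^j_i\quad(j\in W),\qquad L_k(y)\le(1-\sigma)c_k\quad(k\in M\setminus W).$$

All its solutions are safe at every knapsack.

**Proposition 10** *Suppose $x$ passes, $w(x)\ge(1-\delta)C$, and the candidates have total capacity at least $C/4$. Let $W$ contain each candidate with probability $p$, pairwise independently. Then the expected value of $LP(W)$ is at least $(1-\sigma+\delta)C$.*

**Proof.** Put $f_{ik}=w_ix_{ik}$, $f^j_{ik}=w_ix^j_{ik}$ and $d_k=d_k(x)$. Note that $\sum_kd_k\le\delta C$.

We use a network whose nodes are the items, the knapsacks (including 0), a source $j^*$ for each candidate, and a sink. Flow on $k\to i$ or $k^*\to i$ means that $k$ takes more of item $i$. Flow on $i\to k$ means that $k$ gives up some of $i$. Flow from $k$ to the sink means that the load of $k$ decreases.

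*Step 1: Two flows for each candidate.* Fix a candidate $j$. Put $(f^j_{ik}-f_{ik})^+$ on $k\to i$, using $j^*\to i$ when $k=j$. Put $(f_{ik}-f^j_{ik})^+$ on $i\to k$. This flow is conserved at the items. By Lemma 8(i), the net inflow at each $k\ne0,j$ is at most

$$u_k:=\sigma c_k/8+4\tau d_k.$$

Among its subflows that have these two properties and are unchanged on the arcs leaving $j^*$, take one of minimum total flow.

This subflow is acyclic, and node 0 has no outflow. Moreover, a knapsack $k\ne0,j$ with positive outflow has net inflow exactly $u_k$. Otherwise we could reduce the flow on two arcs $k\to i\to k'$. Send the net inflow of each $k\ne0,j$ to the sink, and call the result $F'_j$.

At most $4\tau c_j$ leaves $j^*$. Hence the knapsacks that send flow to items have total capacity at most $32\nu c_j$, and each of them sends at most $4\tau c_k$. The sum of $F'_j$ over all arcs is therefore $O(\nu^2\sigma c_j)$.

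The second flow $F''_j$ sends $w_ib^j_i$ along $j^*\to i$. It splits this amount over the arcs $i\to k$, $k\ne j$, in proportion to $x^j_{ik}$. At each $k\ne0$ it continues to the sink.

By Lemma 8, this flow is at most $f^j_{ik}/2\le\min\{f_{ik},f^j_{ik}\}$ on $i\to k$. Consequently

$$(F'_j+F''_j)(i\to k)\le f_{ik}. \tag{9}$$

By (1) and Lemma 8(ii), $F''_j$ sends at most $\sigma c_k/8$ from $k$ to the sink. Its sum over all arcs is $O(\sigma c_j)$. Summing the two flows over all arcs and all candidates gives totals

$$M_1=O(\nu^2\sigma C),\qquad M_2=O(\sigma C).$$

*Step 2: Redirection.* Apply Lemma 9 separately to the two families, with the following parameters.

| Family | $k^*\to i$ | $k\to i$ | $i\to k$ | $k\to$ sink | $K$ |
|---|---|---|---|---|---|
| $F'$ | $4\tau f_{ik}$ | $4\tau f_{ik}$ | $f_{ik}$ | $u_k$ | $K_1=\omega\nu^2$ |
| $F''$ | $f_{ik}/\tau$ | $0$ | $f_{ik}$ | $\sigma c_k/8$ | $K_2=\omega/\tau$ |

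Write $G_j=G'_j+G''_j$ and $R_j=R'_j+R''_j$. Since $\tau\nu^4\le1$ and we may assume $\nu^2\ge\omega$, each of the quantities

$$pK_1M_1,\quad pK_2M_2,\quad \frac{M_1}{K_1},\quad \frac{M_2}{\omega},\quad \tau(M_1+M_2),\quad \frac{K_1M_2}{K_2} \tag{10}$$

is $O(\sigma C/\omega)$.

Let $\hat f$ arise from $f$ by making the changes represented by $G_j-R_j$, for all $j\in W$. By Lemma 9(iii), each item still has total $w_i$, counting the dummy. Three defects remain: negative entries, shortfalls at knapsacks in $W$, and low loads elsewhere. We show that each has expected total $O(p\sigma C/\omega)$.

We use the Bonferroni inequality in the form

$$\Big(\sum_rt_r-a\Big)^+\le\frac1a\sum_{r<r'}t_rt_{r'}\qquad(0\le t_r\le a). \tag{11}$$

*Step 3: Negative entries.* Fix $e=(i,k)$ with $f_e>0$; no other entry changes. Candidate $j$ decreases this entry by at most $g_j+h_j$, where

$$g_j=G_j(i\to k),\qquad h_j=R_j(k\to i)+R_j(k^*\to i).$$

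Primes again indicate the two families. By (9), $g_j\le f_e$. By Lemma 9,

$$h'_j\le8\tau f_e,\qquad h''_j\le\frac{G''_k(k^*\to i)}{K_2}\le\frac{f_e}{\omega},$$

so $h_j\le f_e$ as well. (Here $h''_j=0$ if $k$ is not a candidate.) Lemma 9 also gives

$$X'_e:=\sum_j(g'_j+h'_j)\le2K_1f_e,\qquad X''_e:=\sum_j(g''_j+h''_j)\le2K_2f_e.$$

By (11) and pairwise independence, the expected negative part of $\hat f_e$ is at most

$$\frac p{f_e}\sum_jg_jh_j+\frac{p^2}{f_e}(X'_e+X''_e)^2.$$

Summed over $e$, the second term is $O(p^2(K_1M_1+K_2M_2))$. For the first, write $g_jh_j=g_jh'_j+g''_jh''_j+g'_jh''_j$. The bounds above and $\sum_jg'_j\le K_1f_e$ give

$$\sum_e\frac1{f_e}\sum_jg_jh_j\ \le\ 8\tau(M_1+M_2)+\frac{M_2}{\omega}+\frac{K_1M_2}{K_2}.$$

Now (10) gives the required bound.

*Step 4: Knapsacks in $W$.* The arcs leaving $j^*$ are not truncated. So the changes represented by $G_j$ alone give $j$ at least $f^j_{ij}+w_ib^j_i\ge w_iz^j_i$ of each item.

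A shortfall $(w_iz^j_i-\hat f_{ij})^+$ can thus be caused only by $R_j$, or by another member of $W$. By Lemma 9(ii), the expected total shortfall is at most

$$p\Big(\frac{M_1}{K_1}+\frac{M_2}{K_2}\Big)+2p^2(M_1+M_2).$$

This is $O(p\sigma C/\omega)$ by (10).

*Step 5: The other knapsacks.* For $k\ne0,j$, let $l_{jk}$ be the flow of $G_j$ from $k$ to the sink plus the flow of $R_j$ leaving $k^*$. Put $l_{jj}=0$. By conservation at $k$, candidate $j$ lowers the load of $k\ne j$ by at most $l_{jk}$.

Put $a_k=\sigma c_k+4\tau d_k$. Lemma 9 gives

$$l_{jk}\le u_k+\frac{\sigma c_k}8+\frac{4\tau c_k}{K_1}+\frac{\sigma c_k}{8K_2}\le a_k.$$

It also gives $\sum_jl'_{jk}\le2K_1a_k$ and $\sum_jl''_{jk}\le2K_2a_k$. A knapsack $k\notin W$ falls short of the load $(1-\sigma)c_k$ by at most

$$2d_k+\Big(\sum_{j\in W}l_{jk}-a_k\Big)^+.$$

By (11), as in Step 3, the expected sum of these amounts is at most

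$$2\delta C+O\big(p^2(K_1M_1+K_2M_2)\big)=O(p\sigma C/\omega).$$

*Step 6: A feasible solution.* Replace the negative entries of $\hat f$ by 0. For $j\in W$, cap the entries at $w_iz^j_i$. For the other knapsacks, scale the load down to at most $(1-\sigma)c_k$. Finally, remove any excess over $w_i$ from each item. The total excess is at most the sum of the negative parts.

Dividing by the item weights gives a solution of $LP(W)$. By Lemma 8(iii) and Steps 3–5, its expected value is at least

$$(1-\sigma)C+\frac{p\sigma}{40}\cdot\frac C4-O\Big(\frac{p\sigma C}{\omega}\Big).$$

For a sufficiently large absolute constant $\omega$, this is at least $(1-\sigma+\delta)C$. $\square$

On a $(1-\sigma)$-saturated instance, the second algorithm is as follows.

**Algorithm SPLIT**

1. Apply Lemma 7. If it certifies $OPT<(1-\delta)C$, take the solution with all loads $(1-\sigma)c_j$ and go to Step 4. Otherwise let $x$ be the solution found.
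2. If the easy knapsacks have total capacity at least $C/2$, give them the vectors of Lemma 6(i). Scale the other loads down to at most $(1-\sigma)c_j$, and go to Step 4.
3. Compute the vectors $z^j$. Solve $LP(W)$ for every $W$ in a pairwise independent sample space, and keep the best solution.
4. Round by Lemma 2.

The sample space in Step 3 can be taken of size polynomial in $|M|$ and $1/p$ (Luby (1986) [10]). Since $\alpha\le n$, the algorithm runs in polynomial time, with an exponent independent of $\alpha$.

**Theorem 11** *There is an absolute constant $\gamma>0$ with the following property. For instances of MKARP in which profits equal weights and (1) holds with an integer $\alpha\ge2$, a deterministic polynomial-time algorithm finds an assignment of weight at least*

$$\Big(\frac{\alpha}{\alpha+1}+\gamma\,\alpha^{-9/5}\Big)\,OPT.$$

**Proof.** First let $\alpha$ be large, and apply Lemma 1 with $\lambda=1-\sigma$. By Lemma 2, all items outside $N'$ can be assigned outside $M'$. So it suffices to analyse SPLIT on a saturated instance.

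If Step 1 certifies $OPT<(1-\delta)C$, the output has weight at least

$$(1-\sigma)C\ge(1-\sigma+\delta/2)\,OPT.$$

If Step 2 applies, it has weight at least

$$(1-\delta)C-\sigma C+\tau\sigma C/2\ge(1-\sigma+\delta)C.$$

Otherwise, the knapsacks that are not easy have total capacity at least $C/2$. Those with $d_j(x)>\tau\sigma c_j$ have total capacity at most $\delta C/(\tau\sigma)\le C/4$. Proposition 10 therefore applies, and again gives $(1-\sigma+\delta)C$.

As $OPT\le C$, the ratio is in all cases at least

$$1-\sigma+\frac\delta2\ \ge\ 1-\frac1\alpha+\frac{\alpha^{-9/5}}{8\omega^3}.$$

Since $\alpha/(\alpha+1)\le1-1/\alpha+\alpha^{-2}$, this proves the theorem for all $\alpha$ above some absolute constant. For the finitely many remaining values, use Theorem 5 with (6) and a small fixed $\eta$, and decrease $\gamma$ if necessary. $\square$

We do not know whether the exponent $9/5$ is best possible.
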